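# Worst-case rates of viscosity iterations and the smoothness of the norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Colao estimated the error of viscosity iterations for quasi-nonexpansive mappings in $q$-uniformly smooth Banach spaces, assuming a variational inequality on the range of the mapping. Under the same inequality we determine the worst-case error, up to an absolute constant, in every real Banach space of dimension at least two. This is done for all step sizes in $(0,1/2]$ and for viscosity maps that are contractive at the target point. We deduce an exact criterion for convergence, and step sizes that attain the optimal order $1/(n\rho^{-1}(1/n))$, where $\rho$ is the modulus of smoothness. For nonexpansive mappings in $q$-uniformly smooth spaces we then drop the variational inequality. If the implicit curve converges at the rate $t^a$, $0<a\le1$, and the contraction constant is less than $1-qa/(q+1)$, then the iteration with steps $1/n$ converges at the rate $n^{-qa/(q+1)}$. This exponent cannot be increased in the class of $q$-uniformly smooth spaces.

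**Key Words and Phrases:** Viscosity iteration, quasi-nonexpansive mapping, rate of convergence, modulus of smoothness, Orlicz norm.

**2020 Mathematics Subject Classification:** 47J25, 47J26, 47H09, 46B20.

## 1. Introduction

Let $C$ be a closed convex subset of a Banach space $X$, let $T:C\to C$, and let $f:C\to C$ be a $\kappa$-contraction, $0\le\kappa<1$. The viscosity iteration of Moudafi [12] is
$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)Tx_n,\qquad x_1\in C,\quad \alpha_n\in(0,1].\tag{1.1}$$
For constant $f$ it is the Halpern iteration. Xu [17] proved its strong convergence in uniformly smooth spaces, for suitable steps and nonexpansive $T$ with a fixed point.

Much is known about the residual $\|x_n-Tx_n\|$; see [14, 3]. Rates for the distance to the limit require further assumptions. Kohlenbach and Pinto [9] obtained such rates in uniformly convex spaces when $I-T$ is uniformly accretive. Barros, Guigues, Behling and Santos [2] obtained them for Halpern iterations in Euclidean space, under a decrease condition and a Hölder error bound. The result closest to ours is the following, where $J$ is the duality mapping.

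**Theorem 1.1** (Colao [4]). *Let $X$ be $q$-uniformly smooth, $1<q\le2$, let $T$ be quasi-nonexpansive, and let $p\in Fix(T)$. Suppose that*
$$\text{for each } y\in T(C)\text{ there is } j\in J(y-p)\text{ with }\langle f(p)-p,j\rangle\le0.\tag{1.2}$$
*If $\alpha_n\to0$ and $\sum\alpha_n=\infty$, then $x_n\to p$. If $\alpha_n=1/n$, then*
$$\|x_n-p\|=\begin{cases}O(n^{-(1-1/q)})&\text{if }\kappa<1/q,\\ O(n^{-(1-1/q)}(\log n)^{1/q})&\text{if }\kappa=1/q,\\ O(n^{-(1-\kappa)})&\text{if }\kappa>1/q.\end{cases}\tag{1.3}$$

We improve this theorem in two ways.

First, we remove the assumption on the space. For arbitrary steps in $(0,1/2]$, Theorem 3.1 bounds the error by an Orlicz norm of the weights of the iteration, plus a term for the initial error. Under (1.2) this is the true worst case up to a factor $8$, when $f$ is only required to be contractive at $p$. The bound contains Theorem 1.1 and extends its convergence statement to all uniformly Gâteaux differentiable norms. It also yields steps of optimal order in every space. In the setting of Theorem 1.1 these steps give $O(n^{-(1-1/q)})$ for all $\kappa<1$. Conversely, a uniform bound of this order forces $q$-uniform smoothness.

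Second, for nonexpansive $T$ in a $q$-uniformly smooth space, we remove (1.2). By Theorem 3.5, the iteration with steps $1/n$ has a power rate if and only if the implicit curve has one. Apart from the ceiling $1-\kappa$ already seen in (1.3), at most a factor $q/(q+1)$ of the exponent is lost in either direction. Theorem 3.6 shows that, in passing from the curve to the iteration, no larger factor works for all $q$-uniformly smooth spaces.

Several ideas come from earlier work. Estimating sums of vectors by the Orlicz function $\rho$ goes back to Lindenstrauss [10], and the equivalence of iterated two-dimensional norms with Orlicz norms appears in Kalton [8]. Steps of order $1/((1-\kappa)n)$ were used for residuals by Sabach and Shtern [14]. The reduction of (1.1) to the Halpern iteration is due to Suzuki [15] and was quantified in [9]. Ziliotto [18] proved a qualitative Tauberian theorem for a related pair of implicit and explicit schemes by freezing the parameter on short blocks. We use his blocks, but interpolate between two frozen parameters so that the first-order errors cancel.

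## 2. Preliminaries

### 2.1. Smoothness of the norm

Throughout, $X$ is a real Banach space with $\dim X\ge2$. For $q>1$ put
$$J_q(x)=\{j\in X^*:\langle x,j\rangle=\|x\|^q,\ \|j\|=\|x\|^{q-1}\},\qquad J=J_2.$$
We write $y\perp v$ if some $j\in J(y)$ vanishes at $v$. Equivalently, $\|y+tv\|\ge\|y\|$ for all real $t$. For every $v$ there is a unit vector $y\perp v$: normalize a point of least norm of a set $x+\mathbb Rv$ not containing $0$.

The modulus of smoothness
$$\rho(t)=\sup\Big\{\tfrac12(\|x+h\|+\|x-h\|)-1:\ \|x\|=1,\ \|h\|\le t\Big\}$$
is convex and satisfies $\sqrt{1+t^2}-1\le\rho(t)\le t$ (see [10]). In particular it is strictly increasing. The space is uniformly smooth if $\rho(t)=o(t)$ as $t\to0$, and $q$-uniformly smooth, $1<q\le2$, if $\rho(t)\le ct^q$.

The norm is uniformly Gâteaux differentiable if, for each $v$,
$$\sup_{\|y\|=1}(\|y+tv\|+\|y-tv\|-2)=o(t).$$
Every separable Banach space has an equivalent norm of this kind [5].

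The first part of the next proposition is a variant of an observation of Figiel [6]. The second is standard.

**Proposition 2.1.**

1. *The convex function $\bar\rho(t)=\sup\{\|y+tv\|-1:\|y\|=\|v\|=1,\ y\perp v\}$ satisfies $\rho(t)\le\bar\rho(4t)$ for $t\ge0$.*
2. *If $X$ is $q$-uniformly smooth, then $J_q$ is a single-valued map $j_q$, and for some $K$,*
$$\|x+y\|^q\le\|x\|^q+q\langle y,j_q(x+y)\rangle,\qquad\|j_q(x)-j_q(y)\|\le K\|x-y\|^{q-1}.\tag{2.1}$$

*Proof.* (1) Let $\|x\|=1$, $\|h\|\le t\le1/2$ and $j\in J(x)$. Write $h=cx+h'$ with $c=\langle h,j\rangle$. Then $x\perp h'$, $\|h'\|\le2t$ and $1\pm c\ge1/2$. Hence $\|x\pm h\|\le(1\pm c)(1+\bar\rho(4t))$, and we average the two inequalities. For $t>1/2$, use $\bar\rho(4t)\ge4t-1\ge t$.

(2) The first inequality is the subgradient inequality. By [16], $J_q$ is single-valued and
$$\|x+h\|^q\le\|x\|^q+q\langle h,j_q(x)\rangle+K_q\|h\|^q.$$
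Bound $\|x+h\|^q$ from below by the subgradient inequality at $y$, and bound $\|x\|^q$ from above by the displayed inequality at $y$. This gives
$$q\langle h,j_q(y)-j_q(x)\rangle\le K_q\|h\|^q+K_q\|x-y\|^q.$$
Now take the supremum over $\|h\|=\|x-y\|$. ∎

### 2.2. Maps and iterations

A map $T$ is nonexpansive if it is $1$-Lipschitz. It is quasi-nonexpansive if $Fix(T)\ne\emptyset$ and $\|Tx-p\|\le\|x-p\|$ for all $x$ and all $p\in Fix(T)$.

Fix $p,v\in X$, $\kappa\in[0,1)$ and a nonempty set $S$ of unit vectors. A pair $(T,f)$ of self-maps of a convex set $C\ni p$ is called *admissible* if $f(p)-p=v$ and, for all $x\in C$,
$$\|Tx-p\|\le\|x-p\|,\qquad\|f(x)-f(p)\|\le\kappa\|x-p\|,\qquad Tx-p\in[0,\infty)S.$$
The geometry of the space enters through the function
$$\sigma(t)=\sup_{y\in S}\max\{\|y+tv\|-1,0\},\qquad t\ge0.$$
It is convex and nondecreasing, with $\sigma(0)=0$ and $t\|v\|-2\le\sigma(t)\le t\|v\|$. By convexity,
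$$b\mapsto b\,\sigma(w/b)\ \text{ is nonincreasing on }(0,\infty)\text{ for each }w\ge0.\tag{2.2}$$

Condition (1.2) corresponds to the choice
$$S=S_v:=\{y:\|y\|=1,\ \langle v,j\rangle\le0\text{ for some }j\in J(y)\}.$$
This set contains a vector $y\perp v$. For $y\in S_v$ and $t\ge0$ we have $\|y-tv\|\ge1$. So, whenever $S\subset S_v$,
$$\sigma(t)\le\sup_{\|y\|=1}(\|y+tv\|+\|y-tv\|-2)\le2\rho(t\|v\|).\tag{2.3}$$

For a fixed $n$ and steps $\alpha_1,\dots,\alpha_n$, put
$$\beta_k=1-(1-\kappa)\alpha_k,\qquad P_k=\prod_{i=k}^n\beta_i,\qquad P_{n+1}=1,\qquad w_k=\alpha_kP_{k+1}.$$
Since $(1-\kappa)w_k=P_{k+1}-P_k$, we have
$$P_1+(1-\kappa)\sum_{k=1}^nw_k=1.\tag{2.4}$$
The Orlicz norm of the weights is
$$\|w\|_\sigma=\inf\Big\{\lambda>0:\sum_{k=1}^n\sigma(w_k/\lambda)\le1\Big\}.$$

Finally, let $\Phi(b,w)=\sup_{y\in S}\|by+wv\|$ for $b>0$ and $w\ge0$. This function is positively homogeneous and is $1$-Lipschitz in $b$. It equals $b+b\sigma(w/b)$ if $\sigma(w/b)>0$, and also if $S$ contains a vector $y\perp v$.

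**Lemma 2.2** (cf. [8]). *Suppose that $S$ contains a vector $y\perp v$. Let $b_1>0$ and $b_{k+1}=\Phi(b_k,w_k)$. Then $b_{n+1}\ge b_1$ and $\sum_{k=1}^n\sigma(w_k/b_{n+1})\le1$.*

*Proof.* The sequence $(b_k)$ is nondecreasing. By (2.2),
$$b_{k+1}-b_k=b_k\sigma(w_k/b_k)\ge b_{n+1}\sigma(w_k/b_{n+1}).$$
Sum over $k$. ∎

**Lemma 2.3** (Chung; see [13, Lemma 4, p. 45]). *Let $c,d,s>0$ and $u_n\ge0$. Suppose that $u_{n+1}\le(1-c/n)u_n+dn^{-1-s}$ for large $n$. Then $u_n$ is $O(n^{-s})$, $O(n^{-s}\log n)$ or $O(n^{-c})$, according as $c>s$, $c=s$ or $c<s$.*

## 3. Main results

In all proofs we translate so that $p=0$. Then $f(0)=v$.

**Theorem 3.1.** *Let $\alpha_1,\dots,\alpha_n\in(0,1/2]$.*

1. *For every admissible pair, the iteration (1.1) satisfies*
$$\|x_{n+1}-p\|\le P_1\|x_1-p\|+7\|w\|_\sigma.\tag{3.1}$$
2. *Suppose that $S$ contains a vector $y\perp v$, as $S_v$ does, and fix $x_1\ne p$. Then*
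$$\sup\|x_{n+1}-p\|\ge\max\{P_1\|x_1-p\|,\ \|w\|_\sigma\},\tag{3.2}$$
*where the supremum is over the admissible pairs on $C=X$ with $T$ quasi-nonexpansive. If $S=\{y\}$, the lower bound is met by a nonexpansive $T$ and a $\kappa$-contraction $f$ that do not depend on $n$ or on the steps.*

*Proof.* (1) Take $\lambda>0$ with $\sum_k\sigma(w_k/\lambda)\le1$. From $\sigma(t)\ge t\|v\|-2$ we get $w_k\|v\|\le3\lambda$. Put $e_k=P_k\|x_k\|$ and
$$A_1=e_1+6\lambda,\qquad A_{k+1}=A_k+\lambda\sigma(w_k/\lambda).$$
We prove by induction that $e_k\le A_k$.

Assume this for $k$. Let $\theta=(1-\alpha_k)/\beta_k\in[1/2,1]$ and $B=\theta A_k\ge3\lambda$. By admissibility,
$$P_{k+1}x_{k+1}=(by+w_kv)+w_k(f(x_k)-v)$$
for some $y\in S$ and $0\le b\le\theta e_k\le B$. The last term has norm at most
$$\kappa w_k\|x_k\|=(1-\theta)e_k\le(1-\theta)A_k.$$
The function $b\mapsto\|by+w_kv\|$ is convex on $[0,B]$. Hence, by (2.2),
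$$\|by+w_kv\|\le\max\{w_k\|v\|,\ B+B\sigma(w_k/B)\}\le B+\lambda\sigma(w_k/\lambda).$$
Adding the two estimates gives $e_{k+1}\le A_{k+1}$. Thus $\|x_{n+1}\|\le e_1+7\lambda$, which proves (3.1).

(2) Let $\varepsilon_k>0$. Given $x_k\ne0$, choose $y_k\in S$ and $0<r_k<\|x_k\|$ such that
$$x_{k+1}:=\alpha_kv+\beta_kr_ky_k\notin\{0,x_1,\dots,x_k\},\qquad\big|\|x_{k+1}\|-\Phi(\beta_k\|x_k\|,\alpha_k)\big|\le\varepsilon_k.\tag{3.3}$$
To do so, take $y_k$ almost attaining the supremum that defines $\Phi$. Then take $r_k$ close to $\|x_k\|$, avoiding finitely many values.

Define $Tx_k=r_ky_k$, let $T=0$ at all other points, and let $f=v+\kappa T$. Since $\|Tx\|<\|x\|$ for $x\ne0$, the map $T$ is quasi-nonexpansive with $Fix(T)=\{0\}$. The pair $(T,f)$ is admissible, and $(x_k)$ is its iteration.

Let $(b_k)$ be the sequence of Lemma 2.2 with $b_1=P_1\|x_1\|$. The homogeneity and the Lipschitz property of $\Phi$ give, by induction,
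$$\big|P_k\|x_k\|-b_k\big|\le\sum_{i<k}\varepsilon_i.$$
As the $\varepsilon_i$ are arbitrary, (3.2) follows from Lemma 2.2.

If $S=\{y\}$, take instead
$$Tx=\|x\|y,\qquad f(x)=v+\kappa\|x\|y.\tag{3.4}$$
Then $T$ is nonexpansive, $f$ is a $\kappa$-contraction, and $P_k\|x_k\|=b_k$ for all $k$. ∎

The proof of (2) works for all steps in $(0,1)$.

**Corollary 3.2.** *Let $\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$. Then all iterations of all admissible pairs converge to $p$ if and only if $\sigma(t)=o(t)$ as $t\to0$. When this fails, there is a counterexample with $T$ quasi-nonexpansive and $f$ constant. For a uniformly Gâteaux differentiable norm, the condition is equivalent to $S\subset S_v$.*

*Proof.* Suppose that $\sigma(t)=o(t)$. After discarding finitely many steps we have $\alpha_k\le1/2$. As $n\to\infty$, the assumptions on the steps give $P_1\to0$ and $\max_kw_k\to0$. By (2.4), $\sum_kw_k\le1/(1-\kappa)$. Hence $\sum_k\sigma(w_k/\lambda)\to0$ for every $\lambda>0$, and (3.1) gives convergence.

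Otherwise, convexity gives $\mu>0$ with $\sigma(t)\ge\mu t$ for all $t$. Then $\Phi(b,w)\ge b+\mu w$. Carry out (3.3) for all $k$, with $0$ in place of $\kappa$ and with $\varepsilon_k=\mu\alpha_k/2$. We obtain
$$\|x_{k+1}\|\ge(1-\alpha_k)\|x_k\|+\alpha_k\mu/2,$$
so $\|x_k\|\ge\min\{\|x_1\|,\mu/2\}$ for all $k$.

The last assertion follows from (2.3) and from $\sigma(t)\ge t\langle v,j\rangle$ for $y\in S$, $j\in J(y)$. ∎

**Corollary 3.3.** *Let $\kappa\in[0,1)$ and $\tau_n=\rho^{-1}(1/n)$.*

1. *Let $T$ be quasi-nonexpansive, let $f$ be a $\kappa$-contraction, and let $p\in Fix(T)$ satisfy (1.2). For the steps $\alpha_k=1/((1-\kappa)k+2)$,*
$$\|x_{n+1}-p\|\le\frac{2\|x_1-p\|+14\|f(p)-p\|/\tau_n}{(1-\kappa)n+2}.$$
2. *For each $n$ there are such $T,f,p$ on $C=X$ and a point $x_1$, with $T$ nonexpansive and $\|x_1-p\|=\|f(p)-p\|=1$, for which every choice of steps in $(0,1)$ gives*
$$\|x_{n+1}-p\|\ge\frac1{1+5(1-\kappa)n\tau_n}.$$

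*Thus, for fixed $\kappa$, the least error that a choice of steps can guarantee for all such data with $\|x_1-p\|,\|f(p)-p\|\le1$ has exact order $1/(n\tau_n)$. It tends to zero if and only if $X$ is uniformly smooth. For $1<q\le2$, it is $O(n^{-(1-1/q)})$ if and only if $X$ is $q$-uniformly smooth.*

*Proof.* (1) With $\alpha_0=1/2$ we have $\beta_k=\alpha_k/\alpha_{k-1}$. So $P_1=2\alpha_n$ and $w_k=\alpha_n$ for all $k$. By (2.3) and convexity, $\sigma(t)\le\rho(2t\|v\|)$. Therefore $\|w\|_\sigma\le2\alpha_n\|v\|/\tau_n$, and (3.1) applies.

(2) By Proposition 2.1, $\bar\rho(5\tau_n)\ge\frac54\bar\rho(4\tau_n)>1/n$. So there are unit vectors $y\perp v$ such that $\sigma(5\tau_n)>1/n$ for $S=\{y\}$. Use the maps (3.4) with $x_1=y$, and write $b=\|x_{n+1}\|$. Lemma 2.2, Jensen's inequality and (2.4) give
$$b\ge P_1,\qquad\sigma\Big(\frac{1-P_1}{(1-\kappa)nb}\Big)\le\frac1n.$$
Hence $1-b\le1-P_1\le5(1-\kappa)n\tau_nb$, which is (2).

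Since $1/n\le\tau_n\le2$, the least guaranteed error lies between $1/(6n\tau_n)$ and $18/((1-\kappa)n\tau_n)$. The two equivalences follow from $1/(n\tau_n)=\rho(\tau_n)/\tau_n$, and from the fact that $\rho(t)=O(t^q)$ if and only if $\inf_n n^{1/q}\tau_n>0$. ∎

**Remark 3.4.** Suppose that $\sigma(t)\le Lt^q$ for some $q\in(1,\infty)$. Then $\|w\|_\sigma\le(L\sum_kw_k^q)^{1/q}$. For $\alpha_k=1/k$, $k\ge2$, the weight $w_k$ has order $k^{-\kappa}n^{\kappa-1}$. So (3.1), applied from $x_2$ on, gives (1.3). By (2.3) this contains Theorem 1.1. Exponents $q>2$ also occur, for instance in $L^q$ when the elements of $T(C)-p$ vanish on the support of $v$.

All three rates in (1.3) are attained by nonexpansive maps. In the plane with the $\ell^q$ norm, take (3.4) with $v,y$ the coordinate vectors. Then $\|x_{n+1}\|^q=\beta_n^q\|x_n\|^q+n^{-q}$, which has exactly those orders.

We now abandon (1.2). For nonexpansive $T$ and $p\in Fix(T)$, the contraction principle defines the implicit curve (cf. [7, 17])
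$$z_t=tf(p)+(1-t)Tz_t,\qquad0<t<1.$$

**Theorem 3.5.** *Let $X$ be $q$-uniformly smooth, $1<q\le2$, and let $C\subset X$ be closed and convex. Let $T:C\to C$ be nonexpansive, $p\in Fix(T)$, and let $f:C\to C$ be a $\kappa$-contraction. Take $\alpha_n=1/n$, $0<a\le1$ and $s=qa/(q+1)$.*

1. *If $\|z_t-p\|=O(t^a)$ as $t\to0$, then*
$$\|x_n-p\|=\begin{cases}O(n^{-s})&\text{if }\kappa<1-s,\\ O(n^{-s}\log n)&\text{if }\kappa=1-s,\\ O(n^{-(1-\kappa)})&\text{if }\kappa>1-s.\end{cases}$$
2. *If $\|x_n-p\|=O(n^{-a})$, then $\|z_t-p\|=O(t^s)$.*

*Proof.* The letter $M$ denotes constants independent of $n$ and $t$. We have $\|Tz_t\|\le\|z_t\|\le\|v\|$, and by induction $\|x_n\|\le\max\{\|x_1\|,\|v\|/(1-\kappa)\}$. Put
$$\psi(x,t)=\langle v-Tz_t,\ j_q(x-z_t)\rangle.$$
By (2.1), for $x,x'$ in a bounded set,
$$|\psi(x,t)-\psi(x',t')|\le M(\|x-x'\|+\|z_t-z_{t'}\|)^{q-1}.\tag{3.5}$$
Apply the first inequality of (2.1) to the identity
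$$x_{n+1}-z_t=\big(1-\tfrac1n\big)(Tx_n-Tz_t)+\big(\tfrac1n-t\big)(v-Tz_t)+\tfrac1n(f(x_n)-v).$$
We obtain
$$\|x_{n+1}-z_t\|^q\le\big(1-\tfrac1n\big)^q\|x_n-z_t\|^q+q\big(\tfrac1n-t\big)\psi(x_{n+1},t)+\tfrac{q\kappa}n\|x_n\|\,\|x_{n+1}-z_t\|^{q-1}.\tag{3.6}$$

(1) Consider first the Halpern sequence $y_{n+1}=\frac1nv+(1-\frac1n)Ty_n$ with $y_1=x_1$. It is bounded and satisfies (3.6) with $\kappa=0$. Put $\nu=a/(q+1)$, so that
$$a-\nu=s,\qquad\nu+a(q-1)=qs.$$
Let $N_1=2$ and $N_{i+1}=N_i+\lceil N_i^{1-\nu}\rceil\le2N_i$. For $N_i\le n\le N_{i+1}$, set $t=1/N_i$ and $t'=1/N_{i+1}$. Define $\theta_n\in[0,1]$ and $V_n$ by
$$\tfrac1n=\theta_nt+(1-\theta_n)t',\qquad V_n(x)=\theta_n\|x-z_t\|^q+(1-\theta_n)\|x-z_{t'}\|^q.$$
The two definitions of $V_n$ at the common endpoint of two blocks agree.

Let $N_i\le n<N_{i+1}$. Then $t-t'$ has exact order $n^{-1-\nu}$, and
$$|\theta_{n+1}-\theta_n|\le Mn^{\nu-1},\qquad\|z_t\|+\|z_{t'}\|\le Mn^{-a}.$$
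Average (3.6) at $t$ and $t'$ with weights $\theta_n$ and $1-\theta_n$. The numbers $\theta_n(\frac1n-t)$ and $(1-\theta_n)(\frac1n-t')$ are opposite and have modulus at most $t-t'$. Hence (3.5) bounds the total contribution of $\psi$ by $Mn^{-1-\nu}n^{-a(q-1)}$. That is,
$$V_n(y_{n+1})\le\big(1-\tfrac1n\big)^qV_n(y_n)+Mn^{-1-qs}.\tag{3.7}$$

Both $\|x-z_t\|$ and $\|x-z_{t'}\|$ are at most $V_n(x)^{1/q}+Mn^{-a}$, and they differ by at most $Mn^{-a}$. The mean value theorem and Young's inequality give, for each $\varepsilon>0$,
$$V_{n+1}(x)-V_n(x)\le Mn^{-1-s}\big(V_n(x)^{1/q}+n^{-a}\big)^{q-1}\le\frac\varepsilon nV_n(x)+M_\varepsilon n^{-1-qs}.\tag{3.8}$$
Since $s<1$, we can choose $c$ and $\varepsilon$ with $qs<c<q-\varepsilon$. For large $n$, (3.7) and (3.8) yield
$$V_{n+1}(y_{n+1})\le(1-c/n)V_n(y_n)+Mn^{-1-qs}.$$
By Lemma 2.3, $V_n(y_n)=O(n^{-qs})$. Therefore $\|y_n\|=O(n^{-s})$.

Finally,
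$$\|x_{n+1}-y_{n+1}\|\le\Big(1-\frac{1-\kappa}n\Big)\|x_n-y_n\|+\frac\kappa n\|y_n\|.$$
A second application of Lemma 2.3 proves (1).

(2) Let $t$ be small, and put
$$N=\lfloor1/t\rfloor,\qquad\varepsilon=N^{-a/(q+1)},\qquad m=\lceil\varepsilon N\rceil\le N/2.$$
For some constant $L\ge1$ we have $\|x_n\|\le e:=L\varepsilon^{q+1}$ for all $n\ge N-m$. Let $D=\|z_t\|$. We must show that $D\le M\varepsilon^q$, so we may assume $D\ge2e$. Then $D/2\le\|x_n-z_t\|\le2D$ for these $n$.

For sums over $|n-N|\le m$ we have
$$\sum\big|\tfrac1n-t\big|\le M\varepsilon^2,\qquad\Big|\sum\big(\tfrac1n-t\big)\Big|\le M\Big(\varepsilon^3+\frac\varepsilon N\Big)\le Me.$$
The second estimate comes from pairing $N-k$ with $N+k$ and using $|t-1/N|\le N^{-2}$. Moreover $|\psi(0,t)|\le MD^{q-1}$, and $|\psi(x_{n+1},t)-\psi(0,t)|\le Me^{q-1}$ by (3.5).

Now sum (3.6) over $|n-N|\le m$, using $(1-\frac1n)^q\le1-\frac1n$. The telescoping terms and the last term of (3.6) contribute at most $MeD^{q-1}$. Thus
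$$\varepsilon(D/2)^q\le\sum\tfrac1n\|x_n-z_t\|^q\le M\big(eD^{q-1}+\varepsilon^2e^{q-1}\big).$$
This gives $D^q\le M(\varepsilon^qD^{q-1}+\varepsilon^{q^2})$, and so $D\le M\varepsilon^q$. ∎

**Theorem 3.6.** *Let $1<q\le2$, $0<a\le1$ and $s>qa/(q+1)$. There are a $q$-uniformly smooth space $X$, a nonexpansive $T:X\to X$ with $T0=0$, and a constant map $f$, such that $\|z_t\|=O(t^a)$ while*
$$\limsup_{n\to\infty}n^s\|x_n\|=\infty$$
*for $\alpha_n=1/n$ and every $x_1$.*

*Proof.* We build a finite-dimensional map that is slow at time $2N$, and then take a direct sum. The real coordinates of this map move one after another and drive a rotation of a complex coordinate. The iteration resonates with the rotation, while the implicit curve does not.

Fix $r\ge2$ so large that
$$s':=a-\frac a{q+1+q/r}<s.$$
For a large integer $N$ put $H=N^{-a}$, $m=\lfloor N^{a-s'}\rfloor$ and $\omega=m/N\le1$. Then
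$$NH\ge1,\qquad Hm^{q+1+q/r}\le1,\qquad Hm^2\to0\ \text{ as }N\to\infty.\tag{3.9}$$
Constants $M$ are independent of $N$. Let $W=\mathbb R^m$ with the norm $\|h\|=(m^{-1}\sum_l|h_l|^r)^{1/r}$, and let $\mathbf 1=(1,\dots,1)$.

*Step 1: a contraction with a prescribed orbit.* Fix a nonincreasing $C^2$ function $\phi$ with $\phi=1$ on $(-\infty,-1]$, $\phi=0$ on $[3,\infty)$ and $\phi'<0$ on $[0,2]$. Define a curve $c:[2,\infty)\to W$ by
$$c_l(\xi)=\frac2{\xi-1}+H\phi\big(\omega(\xi-N)-l\big),\qquad l=0,\dots,m-1.$$
Each coordinate decreases strictly to $0$, and its second term vanishes for $\xi\ge4N$.

Fix $l$. For integers $n\ge2$ write $\phi_n=\phi(\omega(n-N)-l)$ and
$$g_n=\frac{nc_l(n+1)-1}{n-1}=\frac{1+nH\phi_{n+1}}{n-1},\qquad d_n=c_l(n)-g_n=\frac{1-H\phi_{n+1}}{n-1}+H(\phi_n-\phi_{n+1}).$$
The sequence $(g_n)$ decreases to $0$. A direct computation gives
$$n(n-1)(d_n-d_{n+1})=1-H\phi_{n+1}-(n-1)H(\phi_{n+1}-\phi_{n+2})+n(n-1)H(\phi_n-2\phi_{n+1}+\phi_{n+2}).$$
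The first and second differences of $(\phi_n)$ are $O(\omega)$ and $O(\omega^2)$, and they vanish for $n\ge4N$. So the right-hand side is $1+O(Hm^2)$, which is at least $1/2$ for large $N$. Similarly,
$$n(n-1)\big(c_l(n)-c_l(n+1)\big)\le MNHm.$$

Let $G_l:\mathbb R\to[0,\infty)$ take the value $g_n$ at $c_l(n)$ and be affine between consecutive such points. Let it be $0$ on $(-\infty,0]$ and constant on $[c_l(2),\infty)$. By the last two estimates its slopes lie in $[0,1-\delta]$, where $\delta=1/(M_0NHm)$ for a constant $M_0$. The formula for $g_n$ also gives
$$G_l(x)=\frac x2\quad\Big(0\le x\le\frac2{4N-1}\Big),\qquad G_l(x)\le\frac x2+2H\quad(x\ge0).\tag{3.10}$$
Thus $G(h)=(G_l(h_l))_l$ is a $(1-\delta)$-contraction of $W$ with $G(0)=0$, and
$$c(n+1)=\tfrac1n\mathbf 1+\big(1-\tfrac1n\big)G(c(n)).\tag{3.11}$$

*Step 2: the map.* Let $\chi(x)=\max\{0,\min\{x-1,2-x\}\}$, and let $\gamma\in(0,1]$ be a constant to be chosen. On the curve $c$ define
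$$F(c(\xi))=\gamma H\omega\,\chi(\xi/N)\,e^{i\omega\xi}\in\mathbb C.$$
For $N\le\xi\le\xi'\le2N$, choose $l$ with $\omega(\xi-N)-l\in[0,1]$. This coordinate alone shows that
$$\|c(\xi)-c(\xi')\|\ge M^{-1}m^{-1/r}H\min\{1,\omega(\xi'-\xi)\}.$$
Since $1/N\le\omega$, we also have
$$|F(c(\xi))-F(c(\xi'))|\le2\gamma H\omega\min\{1,\omega(\xi'-\xi)\}.$$
Replacing arbitrary $\xi,\xi'$ by their nearest points in $[N,2N]$ leaves the values of $F$ unchanged and does not increase $\|c(\xi)-c(\xi')\|$. So $F$ is $M\gamma\omega m^{1/r}$-Lipschitz on the whole curve.

A real Lipschitz function on a subset of a metric space extends with the same constant [11]. Extend the real and imaginary parts of $F$ to $W$, and then project onto the disc of radius $\gamma H\omega$. The extension satisfies $|F|\le H\omega$, and $F(0)=0$ by continuity. By (3.9),
$$N^{q-1}\operatorname{Lip}(F)^q\le\frac{M\gamma^qm^{q+q/r}}N\le\frac{M\gamma^q}{NHm}\le\delta,$$
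once $\gamma$ is fixed small enough, independently of $N$.

On the real space $E_N=W\oplus_q\mathbb C$ define
$$T_N(h,\zeta)=(G(h),\ \eta\zeta+F(h)),\qquad\eta=(1-1/N)e^{i\omega},\qquad v_N=(\mathbf 1,0).$$
Convexity of $x\mapsto x^q$ gives $|\eta\zeta+\zeta'|^q\le|\zeta|^q+N^{q-1}|\zeta'|^q$ for all $\zeta,\zeta'\in\mathbb C$. Since $(1-\delta)^q+\delta\le1$, the map $T_N$ is nonexpansive. Also $T_N0=0$.

*Step 3: the implicit curve.* Let $(h,\zeta)=tv_N+(1-t)T_N(h,\zeta)$. If $t\le1/(4N)$, then (3.10) gives
$$h=\frac{2t}{1+t}\mathbf 1=c(2+1/t).$$
In this case $F(h)=0$ and $\zeta=0$.

If $t>1/(4N)$, then $H\le4t^a$. By (3.10), $0\le h_l\le2t+4H$ for each $l$. Moreover
$$|\zeta|=\frac{(1-t)|F(h)|}{|1-(1-t)\eta|}\le\frac{H\omega}{\sin\omega}\le2H.$$
In both cases $\|(h,\zeta)\|\le26t^a$.

*Step 4: the iteration.* Consider the Halpern sequence with anchor $v_N$ that starts at time $2$ from $(c(2),0)$. By (3.11) it has the form $(c(n),\zeta_n)$. The numbers $b_n=(n-1)e^{-i\omega(n-1)}\zeta_n$ satisfy
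$$b_2=0,\qquad b_{n+1}=(1-1/N)b_n+\gamma H\omega(n-1)\chi(n/N).$$
Hence
$$b_{2N}\ge(1-1/N)^N\gamma H\omega N\sum_{N<n<2N}\chi(n/N)\ge M^{-1}H\omega N^2,$$
and so $|\zeta_{2N}|\ge M^{-1}Hm$.

Any Halpern sequence $(x_n)$ with anchor $v_N$ started at time $1$ has $x_2=v_N$, because $\alpha_1=1$. This point is within distance $2$ of $(c(2),0)$. Nonexpansiveness then gives $\|x_n-(c(n),\zeta_n)\|\le2/(n-1)$. Since $NHm\to\infty$, we conclude that $\|x_{2N}\|\ge M^{-1}N^{-s'}$ for large $N$.

*Step 5: the direct sum.* Choose large integers $N_k$ with $N_k^{s-s'}\ge4^k$. Let $X$ be the $\ell^q$-sum of the spaces $E_{N_k}$, and put
$$T\big((u_k)_k\big)=\big(2^{-k}T_{N_k}(2^ku_k)\big)_k,\qquad f\equiv(2^{-k}v_{N_k})_k.$$
Then $T$ is nonexpansive and $T0=0$. The $k$-th components of $z_t$ and $x_n$ are those of Steps 3 and 4, multiplied by $2^{-k}$. Therefore $\|z_t\|\le26t^a$ and $N_k^s\|x_{2N_k}\|\ge M^{-1}2^k$.

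It remains to check smoothness. The inequality
$$\|x+y\|^2+\|x-y\|^2\le2\|x\|^2+2(r-1)\|y\|^2$$
holds in every $L^r$ space with $r\ge2$ (see [1]), and it holds in $\mathbb C$. Since $q\le2$, it implies
$$\tfrac12(\|x+y\|^q+\|x-y\|^q)\le\|x\|^q+(r-1)\|y\|^q.$$
This last inequality passes to $\ell^q$-sums. Hence $\rho(t)\le(r-1)t^q$ in $X$. ∎

**Remark 3.7.** The lower bounds above have different scopes. Theorem 3.1(2) holds in every space and for every choice of steps, but in general its maps are discontinuous and $f$ is contractive only at $p$. Corollary 3.3(2) holds in every space, with a nonexpansive map and a true contraction. In Theorem 3.6 the space depends on $q$, $a$ and $s$. We do not claim that the exponent of Theorem 3.5(1) is optimal in each individual space, nor that its logarithmic factor or the exponent in Theorem 3.5(2) is optimal.
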